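\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Htwo}{{\cal H}_2}

\begin{document}

\title{\bf A Direct Proof of Robust and Gain-Scheduling $\Htwo$\\
Synthesis Conditions for Discrete-Time LFT Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu (arXiv:2602.08137) gave linear matrix inequalities (LMIs) that are sufficient for gain-scheduled output-feedback control with a robust $\Htwo$ bound. They apply to discrete-time linear fractional transformation (LFT) plants with structured, norm-bounded linear uncertainty, in which the disturbance enters only the state and measurement equations. We give a short, self-contained proof of this theorem and of its state-feedback companion. In suitable coordinates, the blocks of the LMIs are the coefficients of the closed loop. Evaluating the LMIs on a trajectory yields two dissipation inequalities, and the performance bound follows by using one before an impulse and the other after it. No earlier robust $\Htwo$ theorem and no matrix completion is needed. We obtain $\ell_2$ stability and the $\Htwo$ bound for operator uncertainty, and also exponential stability for time-varying parameters.
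\end{abstract}

\noindent{\bf Keywords:} Robust $\Htwo$ performance; gain scheduling; implicit systems; dissipation inequalities; LMIs.

\section{Introduction}

The $\Htwo$ norm of a linear time-invariant system measures both the energy of its impulse response and its response to white noise. Under time-varying uncertainty these quantities can differ, and several notions of robust $\Htwo$ performance result. The survey \cite{PF} compares them and discusses the role of causality. Paganini \cite{Pag1} modeled white noise by sets of signals with nearly flat spectrum and bounded the worst response by a frequency-domain test. Reference \cite{Pag2} developed state-space tests of this kind.

For synthesis, references \cite{Pac,AG} showed that gain scheduling becomes convex when the controller contains a copy of the parameter block of the plant. A linearizing change of controller variables was found in \cite{SGC,MOS} and adapted to LMIs with a slack matrix in \cite{OGB}. Continuous-time gain scheduling with full block scalings and a stochastic $\Htwo$ criterion is treated in \cite{RS}.

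Wu \cite{Wu} obtained convex synthesis conditions for Paganini's criterion. The main result, \cite[Theorem 2]{Wu}, concerns gain-scheduled output feedback. Its proof, the only one we know, has two layers. The first is quoted: the frequency-domain theorem of \cite{Pag1}, converted by the method of \cite{Pag2} into a test with two Lyapunov matrices. The second layer reduces the synthesis LMIs to that test. It bounds the inverse Lyapunov matrices by means of a slack matrix, embeds the decision variables in a closed-loop slack matrix, a closed-loop scaling and their inverses, and applies congruence transformations.

This paper replaces both layers by an argument on trajectories, based on two observations.
\begin{enumerate}
\item A substitution of signals turns the closed loop into an implicit system whose coefficients are the blocks of the synthesis LMIs. The LMIs can therefore be used as they stand. No closed-loop slack matrix or scaling has to be reconstructed.
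\item The two large LMIs are dissipation inequalities for this system. If one is summed before an impulse and the other after it, the terms left over are exactly those bounded by the third LMI. This one sum replaces the conversion between the frequency-domain and state-space tests.
\end{enumerate}
Beyond these, we use only a Neumann series, Parseval's identity, completion of a square and integration by parts.

Several ingredients are borrowed. The LMIs and the controller formula are those of \cite{Wu}. The frequency weight $Y$ and the passage from it to nearly white signals follow Paganini \cite{Pag1}; we include the short argument. Attaching different storage functions to the past and the future goes back to Willems \cite{Wil}. Slack-variable LMIs are read as quadratic forms in two consecutive states in \cite{OS}. Implicit models that carry the slack matrix, or both the slack matrix and the scaling, on the left-hand side are used for system identification in \cite{TMM,RWM}. Our contribution is the proof obtained by combining these ideas.

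We keep the plant class and the LMIs of \cite{Wu}, and make two points in its statement explicit. Exponential stability refers to parameters that act by $p(k)=\Delta(k)q(k)$, as the loop is written there; for operators with memory we prove $\ell_2$ stability. Also, one factor in the controller formula must commute with the uncertainty, which can always be arranged. Section \ref{sec:ex} shows that the statement is false without either qualification.

{\bf Notations}. We write $(a,b)$ for the column obtained by stacking $a$ and $b$. The Euclidean norm is $|\cdot|$ and the $\ell_2$ norm is $\|\cdot\|$. For $W>0$, put $|a|_W^2=a^TWa$ and $\|f\|_W^2=\sum_k|f(k)|_W^2$. Signals are real and indexed by $k\ge0$ unless stated otherwise. We put $f^+(k)=f(k+1)$ and $\tilde f(\omega)=\sum_kf(k)e^{-j\omega k}$. A star denotes the conjugate transpose, and integrals without limits run over $[0,2\pi]$.

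Section \ref{sec:ana} proves the performance bound for implicit systems. Sections \ref{sec:sf} and \ref{sec:gs} deduce the two synthesis theorems by substitution. Section \ref{sec:ex} contains the examples, and Section \ref{sec:conc} concludes.

\section{Robust $\Htwo$ Performance Analysis}
\label{sec:ana}

As in \cite{Wu}, let $\boldsymbol\Delta$ be the set of linear operators on $\ell_2$ of norm at most one that have the form
\[
\Delta=\diag\{\delta_1I_{m_1},\dots,\delta_sI_{m_s},\Delta_{s+1},\dots,\Delta_{s+f}\},
\]
where $\Delta_{s+i}$ has size $r_i\times r_i$. Let $\cal D$ be the set of positive definite matrices
\[
\diag\{D_1,\dots,D_s,d_{s+1}I_{r_1},\dots,d_{s+f}I_{r_f}\}
\]
with the same partition. Every element of $\cal D$ commutes with every element of $\boldsymbol\Delta$. An operator is \emph{memoryless} if $(\Delta q)(k)=\Delta(k)q(k)$ for some matrices $\Delta(k)$.

For a disturbance $d$ with $n_d$ components and $\|d\|=1$, put
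\begin{equation}
\Psi_d(t)=\int_0^t\tilde d(\omega)\tilde d(\omega)^*\,\frac{d\omega}{2\pi}-\frac{t}{2\pi n_d}I,\qquad 0\le t\le2\pi .
\label{psi}
\end{equation}
Let ${\cal W}_\eta$ be the set of such $d$ for which every entry of $\Psi_d(t)$ has modulus less than $\eta$ for all $t$. The $\Htwo$ norm of a map ${\bf T}:d\mapsto e$ is defined, as in \cite{Pag1,Wu}, by
\[
\|{\bf T}\|_2^2=n_d\lim_{\eta\to0}\ \sup_{d\in{\cal W}_\eta}\|{\bf T}d\|^2 .
\]
We say that an uncertain loop \emph{has robust $\Htwo$ level $\gamma$} if the following hold, with constants independent of $\Delta$.
\begin{description}
\item[(P1)] For every $\Delta$, initial state $z(0)$ and $d\in\ell_2$, the loop has exactly one solution in $\ell_2$. Its norm is at most a constant times $|z(0)|+\|d\|$. If $\Delta$ is causal, there is no other solution.
\item[(P2)] If $\Delta$ is memoryless and $d=0$, the state decays exponentially.
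\item[(P3)] The maps ${\bf T}_\Delta:d\mapsto e$ with zero initial state satisfy $\sup_\Delta\|{\bf T}_\Delta\|_2<\gamma$.
\end{description}

Consider the implicit system
\begin{equation}
\begin{bmatrix}Ez^+\\ Wv\\ e\end{bmatrix}
=G\begin{bmatrix}z\\ w\end{bmatrix}+\begin{bmatrix}H\\0\\0\end{bmatrix}d,
\label{imp}
\end{equation}
where $E$ is square and $W$ is symmetric. For symmetric $T$, define
\[
\Omega(T)=\begin{bmatrix}\diag\{E+E^T-T,\ W\}&G^T\\ G&\diag\{T,\ W,\ I\}\end{bmatrix}.
\]
Both sets of synthesis conditions in \cite{Wu} have the form
\begin{equation}
\Omega(T_+)>0,\qquad \Omega(T_-)>0,\qquad
\begin{bmatrix}Q&H^T\\ H&T_+-T_-\end{bmatrix}>0,\qquad \tr Q<\gamma^2 .
\label{lmi}
\end{equation}
The diagonal blocks give $W>0$ and $E+E^T>T_\pm>0$. In particular, \eqref{lmi} makes $E$ and $W$ invertible, so that \eqref{imp} determines $(z^+,v,e)$ from $(z,w,d)$.

\begin{thm}
\label{thm:ana}
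Suppose that \eqref{lmi} holds. Close \eqref{imp} by $w=\Delta v$, where $\Delta$ ranges over the linear operators on $\ell_2$ that have norm at most one and commute with $W$. Then the loop has robust $\Htwo$ level $\gamma$.
\end{thm}

\begin{proof}
At first leave the loop open, with $w$ and $d$ as free inputs. Put
\[
\phi_\pm(z)=z^T(E+E^T-T_\pm)z,\qquad \sigma=|e|^2+|v|_W^2-|w|_W^2 .
\]
Both forms $\phi_\pm$ are positive definite. Evaluate $\Omega(T_\pm)$ on $\zeta=(z,w,-z^+,-v,-e)$. By \eqref{imp}, the off-diagonal blocks contribute $-2\big[(z^+)^T(Ez^+-Hd)+|v|_W^2+|e|^2\big]$. Hence
\[
\zeta^T\Omega(T_\pm)\zeta=\phi_\pm(z)-\phi_\pm(z^+)+2(z^+)^THd-\sigma .
\]
Since $\Omega(T_\pm)>0$, there is a fixed $\epsilon\in(0,1)$ such that
\begin{equation}
\sigma+\epsilon\big(|z|^2+|w|_W^2\big)\le\phi_\pm(z)-\phi_\pm(z^+)+2(z^+)^THd .
\label{diss}
\end{equation}

\emph{Stability.} The matrix $W^{1/2}$ is a polynomial in $W$ and so commutes with $\Delta$. Therefore
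\begin{equation}
\|\Delta v\|_W\le\|v\|_W,
\label{contr}
\end{equation}
and for memoryless $\Delta$ this holds at each instant. If $d=0$ and $|w|_W\le|v|_W$ at each instant, then \eqref{diss} gives $\phi_+(z^+)\le\phi_+(z)-\epsilon|z|^2$, so $\phi_+(z)$ decays geometrically. This proves (P2). The case $w=0$ shows that the open loop is stable.

Summing \eqref{diss} with $d=0$ and $z(0)=0$ gives $\|v\|_W^2\le(1-\epsilon)\|w\|_W^2$. With \eqref{contr}, the loop operator $w\mapsto\Delta v$ has $W$-norm at most $\sqrt{1-\epsilon}$. Its Neumann series gives the unique $\ell_2$ solution and the bound in (P1). For causal $\Delta$, the same contraction on each finite time interval excludes other solutions.

\emph{Impulses.} Open the loop again and let time run over $\mathbb Z$. By stability, each pair $w,d\in\ell_2(\mathbb Z)$ has a unique response in $\ell_2(\mathbb Z)$. Put $\Sigma(w,d)=\sum_{k\in\mathbb Z}\sigma(k)$. Let $d_a$ equal the vector $a$ at $k=0$ and vanish elsewhere. Sum \eqref{diss}, using $\phi_-$ for $k\le0$ and $\phi_+$ for $k\ge1$. The storage terms telescope to $\phi_+(z(1))-\phi_-(z(1))$. Thus, for every $w$,
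\begin{equation}
\Sigma(w,d_a)+\epsilon\|w\|_W^2\ \le\ 2z(1)^THa-z(1)^T(T_+-T_-)z(1)\ \le\ a^TQa .
\label{key}
\end{equation}
The last step is the third LMI of \eqref{lmi}, evaluated on $(a,-z(1))$.

\emph{White signals.} Let $\Pi(\omega)$ be the frequency response from $(w,d)$ to $(v,e)$. Parseval's identity gives
\[
\Sigma(w,d)=\int\begin{bmatrix}\tilde w\\ \tilde d\end{bmatrix}^*\Phi
\begin{bmatrix}\tilde w\\ \tilde d\end{bmatrix}\frac{d\omega}{2\pi},
\qquad \Phi=\Pi^*\diag\{W,I\}\,\Pi-\diag\{W,0\}.
\]
The function $\Phi$ is smooth and $\Phi(-\omega)=\overline{\Phi(\omega)}$. Since \eqref{key} with $a=0$ holds for all $w$, we have $\Phi_{11}\le-\epsilon W$ at every frequency. Completing the square yields
\begin{equation}
\max_w\Sigma(w,d)=\int\tilde d^*Y\tilde d\,\frac{d\omega}{2\pi},
\qquad Y=\Phi_{22}-\Phi_{21}\Phi_{11}^{-1}\Phi_{12}.
\label{max}
\end{equation}
Here $Y$ is smooth, and the maximum is attained by the real signal with $\tilde w=-\Phi_{11}^{-1}\Phi_{12}\tilde d$. The transform of $d_a$ is the constant $a$. Letting $a$ run through the coordinate vectors in \eqref{key} and \eqref{max}, we obtain
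\[
\int\tr Y\,\frac{d\omega}{2\pi}\le\tr Q .
\]

Now close the loop, with $z(0)=0$ and $d\in{\cal W}_\eta$, and extend all signals by zero to $k<0$. By \eqref{contr}, $\|e\|^2\le\Sigma(w,d)$. So \eqref{max} and \eqref{psi} give
\[
\|e\|^2\le\int\tilde d^*Y\tilde d\,\frac{d\omega}{2\pi}
=\frac1{n_d}\int\tr Y\,\frac{d\omega}{2\pi}+\int\tr(Y\Psi_d')\,d\omega .
\]
The function $\Psi_d$ is absolutely continuous and vanishes at $0$, so the last integral equals
\[
\tr\big(Y(2\pi)\Psi_d(2\pi)\big)-\int\tr(Y'\Psi_d)\,d\omega .
\]
This is at most $c\eta$, where $c$ depends only on $Y$. Letting $\eta\to0$ gives $\|{\bf T}_\Delta\|_2^2\le\tr Q<\gamma^2$ for all $\Delta$, which proves (P3).
\end{proof}

\section{Robust $\Htwo$ State-Feedback Control}
\label{sec:sf}

The plant of \cite{Wu}, with state $x\in\mathbb R^n$, is
\begin{equation}
\begin{bmatrix}x^+\\ q\\ e\\ y\end{bmatrix}=
\begin{bmatrix}
A&B_0&B_1&B_2\\
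C_0&D_{00}&0&D_{02}\\
C_1&D_{10}&0&D_{12}\\
C_2&D_{20}&D_{21}&0
\end{bmatrix}
\begin{bmatrix}x\\ p\\ d\\ u\end{bmatrix},
\qquad p=\Delta q,\quad \Delta\in\boldsymbol\Delta .
\label{plant}
\end{equation}
Stabilizability and detectability need not be assumed separately. The next statement is \cite[Theorem 1]{Wu}, with the misprinted block $XD_{12}^T$ read as $XD_{10}^T$, as symmetry requires.

\begin{thm}
\label{thm:sf}
Suppose that positive definite $P_+,P_-,Q$, a scaling $X\in\cal D$ and matrices $V,M$ satisfy \eqref{lmi} with
\[
T_\pm=P_\pm,\quad E=V,\quad W=X,\quad H=B_1,\quad
G=\begin{bmatrix}
AV+B_2M&B_0X\\ C_0V+D_{02}M&D_{00}X\\ C_1V+D_{12}M&D_{10}X
\end{bmatrix}.
\]
Then the plant \eqref{plant} with $u=MV^{-1}x$ has robust $\Htwo$ level $\gamma$.
\end{thm}

\begin{proof}
The matrices $V$ and $X$ are invertible. Substitute $x=Vz$, $p=Xw$ and $q=Xv$. Then $u=Mz$, the first three rows of \eqref{plant} become \eqref{imp}, and $p=\Delta q$ becomes $w=\Delta v$. Apply Theorem \ref{thm:ana}.
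\end{proof}

\section{Gain-Scheduling $\Htwo$ Output-Feedback Control}
\label{sec:gs}

A scheduled controller has a state $x_c\in\mathbb R^n$ and its own copy of $\Delta$:
\begin{equation}
\begin{bmatrix}x_c^+\\ u\\ q_c\end{bmatrix}=K\begin{bmatrix}x_c\\ y\\ p_c\end{bmatrix},
\qquad p_c=\Delta q_c,\qquad
K=\begin{bmatrix}A_c&B_{c1}&B_{c0}\\ C_{c1}&0&D_{c10}\\ C_{c0}&0&D_{c00}\end{bmatrix}.
\label{ctrl}
\end{equation}
Besides $T_\pm$ and $Q$, the decision variables are $R,S,U\in\mathbb R^{n\times n}$, scalings $L,J\in\cal D$, and a matrix $\hat K$ with the block pattern of $K$, whose blocks carry hats. Define
\begin{gather}
E=\begin{bmatrix}S&I\\ U&R\end{bmatrix},\qquad
W=\begin{bmatrix}L&I\\ I&J\end{bmatrix},\qquad
H=\begin{bmatrix}B_1\\ RB_1+\hat B_{c1}D_{21}\end{bmatrix},
\label{data1}\\[1ex]
G=\left[\begin{array}{cc|cc}
AS+B_2\hat C_{c1}&A&B_0&B_0J+B_2\hat D_{c10}\\
\hat A_c&RA+\hat B_{c1}C_2&RB_0+\hat B_{c1}D_{20}&\hat B_{c0}\\ \hline
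\hat C_{c0}&LC_0&LD_{00}&\hat D_{c00}\\
C_0S+D_{02}\hat C_{c1}&C_0&D_{00}&D_{00}J+D_{02}\hat D_{c10}\\ \hline
C_1S+D_{12}\hat C_{c1}&C_1&D_{10}&D_{10}J+D_{12}\hat D_{c10}
\end{array}\right].
\label{data2}
\end{gather}
Here $G$ and $H$ are the matrices $[G_{ij}]$ and $H_{21}$ of \cite{Wu}, multiplied out. With these data, \eqref{lmi} is exactly the system (25)--(28) of that paper. We can now prove its main theorem.

\begin{thm}
\label{thm:gs}
Suppose that positive definite $T_+,T_-,Q$, scalings $L,J\in\cal D$ and matrices $R,S,U,\hat K$ satisfy \eqref{lmi} with the data \eqref{data1}--\eqref{data2}. Then there is a controller \eqref{ctrl} with which the plant \eqref{plant} has robust $\Htwo$ level $\gamma$.

To obtain one, choose any square factors
\[
MN=U-RS,\qquad L_2J_2^T=I-LJ
\]
such that $J_2^T$ commutes with every $\Delta\in\boldsymbol\Delta$; for example, take $N=I$ and $J_2=I$. Then set $K=\Lambda^{-1}(\hat K-\Theta)\Gamma^{-1}$, where
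\[
\Lambda=\begin{bmatrix}M&RB_2&0\\0&I&0\\0&LD_{02}&L_2\end{bmatrix},\quad
\Theta=\begin{bmatrix}RAS&0&RB_0J\\0&0&0\\LC_0S&0&LD_{00}J\end{bmatrix},\quad
\Gamma=\begin{bmatrix}N&0&0\\C_2S&I&D_{20}J\\0&0&J_2^T\end{bmatrix}.
\]
\end{thm}

\begin{proof}
Up to sign, $\det(U-RS)=\det E$ and $\det(I-LJ)=\det W$, and both are nonzero. Hence $M,N,L_2,J_2$ are invertible, and so are $\Lambda$ and $\Gamma$. The middle block column of $K$ is $(M^{-1}\hat B_{c1},0,0)$, so $K$ has the pattern in \eqref{ctrl}.

Make the invertible substitution
\begin{align*}
x&=Sz_1+z_2,& p&=w_1+Jw_2,& q&=v_1+Jv_2,\\
x_c&=Nz_1,& p_c&=J_2^Tw_2,& q_c&=J_2^Tv_2 .
\end{align*}
Since $J$ and $J_2^T$ commute with $\Delta$, the two uncertainty equations become $w=\diag\{\Delta,\Delta\}v$. This operator has norm at most one and commutes with $W$. The two factorizations give
\begin{equation}
Ez=(x,\ Rx+Mx_c),\qquad Wv=(Lq+L_2q_c,\ q).
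\label{lhs}
\end{equation}

The matrix $\Gamma$ maps $\xi=(z_1,\ C_2z_2+D_{20}w_1+D_{21}d,\ w_2)$ to the controller input $(x_c,y,p_c)$. Apply $\hat K=\Theta+\Lambda K\Gamma$ to $\xi$, and use the plant equations for $x^+$ and $q$:
\[
\hat K\xi=\Theta\xi+\Lambda\begin{bmatrix}x_c^+\\ u\\ q_c\end{bmatrix}
=\begin{bmatrix}
Mx_c^++R\,(x^+-Az_2-B_0w_1-B_1d)\\
u\\
L_2q_c+L\,(q-C_0z_2-D_{00}w_1)
\end{bmatrix}.
\]
Number the rows of \eqref{imp} from 1 to 5, as in \eqref{data2}. By \eqref{lhs}, the first and last lines above are rows 2 and 3. The middle line says $u=\hat C_{c1}z_1+\hat D_{c10}w_2$. With this $u$, the plant equations for $x^+$, $q$ and $e$ are rows 1, 4 and 5.

Thus the plant and controller equations imply \eqref{imp}. Both sets of equations determine $(z^+,v,e)$ from an arbitrary $(z,w,d)$, so they are equivalent. Apply Theorem \ref{thm:ana}.
\end{proof}

\section{Illustrative Examples}
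\label{sec:ex}

The following examples justify the two qualifications made in the introduction. In both, the signals $x,u,y,d,e$ are scalar and
\[
R=S=1,\quad U=-1,\quad L=J=2I,\quad T_+=I,\quad T_-=\tfrac12I,\quad Q=\tfrac12\gamma^2 .
\]
Then $E+E^T=2I$ and $W\ge I$, and \eqref{lmi} holds when $G=0$ and $H=0$.

\subsection{An Unstructured Factor}

Let all plant matrices vanish and let $\Delta=\diag\{\delta_1,\delta_2\}$. Take $\hat K$ to be zero except for $\hat D_{c00}$, and choose
\[
\hat D_{c00}=\begin{bmatrix}0&0\\ 1/2&0\end{bmatrix},\qquad
J_2^T=\begin{bmatrix}1&-6\\0&1\end{bmatrix},\qquad L_2=-3J_2^{-T}.
\]
Then $H=0$, and the only nonzero entry of $G$ is a $1/2$ that couples the two copies of $W$ in $\Omega(T_\pm)$. So \eqref{lmi} holds, and $L_2J_2^T=I-LJ$. The controller formula gives $C_{c0}=0$ and
\[
D_{c00}=L_2^{-1}\hat D_{c00}J_2^{-T}=\begin{bmatrix}1&6\\-1/6&-1\end{bmatrix}.
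\]
For $\Delta=\diag\{1,0\}$, the equation $q_c=D_{c00}\Delta q_c$ has the nonzero solution $(6,-1)$, and the loop is ill posed. Hence an arbitrary factorization of $I-LJ$ cannot be allowed. The proof in \cite{Wu} imposes the commutation tacitly, because $J_2$ appears there as a block of a closed-loop scaling.

\subsection{Uncertainty with Memory}

Let $p$ and $q$ be scalar, let $\hat K=0$, and let all plant matrices vanish except $B_0=C_0=\beta>0$. By continuity, \eqref{lmi} holds for small $\beta$. Let $\Delta$ be causal convolution with $h(k)=1/((k+1)(k+2))$. Its norm is at most $\sum_kh(k)=1$. For $x(0)=1$ the state is nonnegative, and
\[
x(k+1)=\beta^2\sum_{i=0}^kh(k-i)x(i)\ge\frac{\beta^2}{(k+1)(k+2)} .
\]
The control input has no effect on this plant. So no controller can extend (P2) to all operators with memory, although (P1) and (P3) hold for them.

\section{Conclusion}
\label{sec:conc}

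Both synthesis theorems of \cite{Wu} follow from evaluating their LMIs on closed-loop trajectories. The proof also explains the variables. The slack matrix and the scaling are the left-hand coefficients of an implicit model of the loop. The matrix $T_-$ accounts for the time before an impulse, $T_+$ accounts for the time after it, and $Q$ bounds the cost of passing from one to the other. As in \cite{Wu}, the conditions are sufficient, and no claim of necessity is made.

\end{document}
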